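# Adam-like Algorithm with Smooth Clipping Misses Global Minima: The Optimal Error and Its Dependence on Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely the Adam-like algorithm with smooth clipping and Gaussian noise can approach the global minimum of a smooth non-convex loss on $\mathbb R^d$, $d\ge2$. Suzuki states that its long-time error tends to zero as the learning rate and the temperature decrease. We show that this fails for every choice of the remaining hyperparameters. The error can be reduced by increasing the constant $\varepsilon$ in Adam's denominator. With the best temperature, its worst-case order as $\varepsilon\to\infty$ is $\varepsilon^{-2/d}$, up to logarithms. One loss gives the lower bound at all temperatures, and the matching upper bound involves no mixing constant. For $d\ge3$, further cooling is harmful: at low temperature, the worst-case error stays above a positive constant however large $\varepsilon$ is.

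## 1 Introduction

Global guarantees for stochastic gradient Langevin dynamics (SGLD) rest on the Gibbs distribution. At temperature $T$, the Langevin diffusion for a smooth dissipative objective has stationary error $O(T\log(1/T))$ [14]. Thus one can choose the temperature first, and the learning rate and running time afterwards, to reach any accuracy.

Adam [8] replaces the gradient by $\mathsf m/\sqrt{\varepsilon+v}$, where $\mathsf m$ and $v$ are moving averages of past gradients and their squares. Suzuki [17] added a confining term and Gaussian noise at inverse temperature $\beta$. His Theorem 2.4 states that the error is bounded by terms of orders $\eta^{1/4}$, $n^{-1/2}$, $e^{-ct}$ and $\beta^{-1}\log(\beta+1)$, for learning rate $\eta$, sample size $n$ and time $t$. The tuning procedure for SGLD would then work for this algorithm too.

Several studies concern the bias of such methods. Rensmeyer and Niggemann [16] showed that adaptive samplers, including the Adam SGLD of [7], have the wrong stationary density. They work in dimension one and in a limit where the memory disappears. Azizian et al. [1] describe the long-run distribution of SGD by large deviations. Cattaneo and Shigida [2] show, on finite time intervals, how short memory modifies the loss. Naldi et al. [11] bound the excess risk of Langevin algorithms with inexact gradients through a log-Sobolev constant.

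These results do not determine which accuracy the Adam-like algorithm can reach. The difficulty is that it is not reversible and its stationary law is not explicit. Moreover, its mixing time can be exponential in the inverse temperature, so estimates based on mixing tolerate only exponentially small perturbations of the drift.

In this paper, we prove upper and lower bounds that agree up to logarithms: accuracy $\delta$ in the worst case costs $\varepsilon\approx\delta^{-d/2}$ as $\varepsilon\to\infty$. Momentum turns a row of asymmetric bumps into a ratchet, which carries the process uphill. Each bump has a tiny effect, but a winding valley in $\mathbb R^d$ holds very many bumps. The upper bound shows that no loss is substantially worse.

Some ingredients have precedents. Ratchets are classical in physics [15], and the integral $\oint\phi'\phi''^2$ that drives ours also appears for colored noise [10]. The change of variables in (3.2) is standard for the heavy-ball method [5], and our time reversal follows Föllmer [4]. Proposition 3.2 is a continuous analogue of O'Cinneide's perturbation bound for Markov chains [12], and its proof uses a packing bound for persistence as in [3]. The self-similar example adapts the idea of Whitney's function that is not constant on a critical arc [18].

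Section 2 states the results, Section 3 reduces them to three propositions, and Section 4 lists what remains open. The proofs are in the appendices.

## 2 Main Result

A function is $M$-smooth if its gradient is $M$-Lipschitz. We write $\mathbb B(r)$ for the closed ball of radius $r$ about the origin.

**Assumption 2.1.** We have $d\ge2$. The loss $L:\mathbb R^d\to\mathbb R$ is $1$-smooth and constant outside $\mathbb B(1)$. The clipping function is $R=\varepsilon^{-1/2}R_0$, where $R_0(x)=\frac12(|x|-2)_+^2$.

These functions satisfy Assumptions 2.1 and 2.2 of [17], with a loss that does not depend on the data. The factor $\varepsilon^{-1/2}$ keeps the objective $L+\varepsilon^{1/2}R=L+R_0$ of [17] fixed as $\varepsilon$ varies.

For $c_1,c_2,\varepsilon,\beta>0$, the continuous-time algorithm of [17] is
$$
\begin{aligned}
dX&=-\frac{\mathsf m}{\sqrt{\varepsilon+v}}\,dt-\nabla R(X)\,dt+\sqrt{2/\beta}\,dW,\\
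\dot{\mathsf m}&=c_1(\nabla L(X)-\mathsf m),\qquad \dot v=c_2(|\nabla L(X)|^2-v).
\end{aligned}\tag{2.1}
$$
Its state space is given by $|\mathsf m|\le\|\nabla L\|_\infty$ and $0\le v\le\|\nabla L\|_\infty^2$. The process is Feller, and all its moments are bounded in time. Hence its time averages have limit points, and these are stationary laws with all moments finite. For a stationary solution, we set
$$\mathcal E=E[(L+R_0)(X(0))]-\min(L+R_0).$$
Every bound below holds for every stationary solution. The symbols $O_\alpha$ and $\Omega_\alpha$ hide positive constants depending only on $\alpha=(c_1,d)$. We also set
$$\tau=\frac1{c_1\sqrt\varepsilon},\qquad T=\frac{\sqrt\varepsilon}{\beta},\qquad \Lambda=\log\frac1\tau .$$
Here, $\tau$ is the length of the memory in the time scale of the gradient flow, and $T$ is the effective temperature.

**Theorem 2.2.** *For every $c_1,\varepsilon>0$, there is a loss satisfying Assumption 2.1 such that, for all $\beta,c_2>0$,*
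$$\mathcal E\ge\Omega_\alpha\left(\frac{\min\{\varepsilon^{1/2},\varepsilon^{-2/d}\}}{\log(2+\varepsilon)}\right).$$

**Theorem 2.3.** *There is $\varepsilon_0=O_\alpha(1)$ with the following property. Under Assumption 2.1, if $\varepsilon\ge\varepsilon_0$ and $\tau^2\le T\le1$, then*
$$\mathcal E\le O_\alpha\left(T\log\varepsilon+\frac{\log^2\varepsilon}{\varepsilon\,T^{d/2-1}}\right).$$
*In particular, $T=\tau^{4/d}$ gives $\mathcal E\le O_\alpha(\varepsilon^{-2/d}\log^2\varepsilon)$.*

Thus the optimal exponent is $2/d$. It is attained with $\beta$ of order $\varepsilon^{1/2+2/d}$, and it cannot be improved even by adapting $\beta$ to the loss. The next theorem shows that a much larger $\beta$ destroys the guarantee.

**Theorem 2.4.** *Let $d\ge3$. There is $C=O_\alpha(1)$ such that, for every $\varepsilon\ge1$, some loss satisfying Assumption 2.1 has*
$$\mathcal E\ge\Omega_\alpha(1)\qquad\text{for all }\beta\ge(2+\varepsilon)^C\text{ and }c_2>0.$$

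**Remark 2.5.** Proposition 3.3 of [17] implies that limit points of the time averages satisfy $\mathcal E\to0$ as $\beta\to\infty$. So does Theorem 2.4 there, after letting $n\to\infty$ and $\eta\to0$ at fixed time. Both statements therefore contradict our Theorem 2.2. The gap is in Appendix D.4 of [17], where the mean squared difference between the Adam drift and a Langevin drift is taken to decay to zero. Ergodicity gives only convergence to a stationary value.

**Remark 2.6.** Our proofs use the denominator only through the bound (3.3) and its Lipschitz dependence on the path. They apply equally to coordinate-wise normalization, where $\vartheta$ below is a diagonal matrix, and to momentum without normalization, where $\vartheta=0$.

## 3 Proof Strategy of Theorems 2.2–2.4

From now on, $\tau$ is sufficiently small. Constants $c,C>0$ depend only on $\alpha$ unless stated otherwise. Given a unit of length $h>0$, let
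$$x_t=\frac{X(\sqrt\varepsilon t)}h,\quad m_t=\frac{\mathsf m(\sqrt\varepsilon t)}h,\quad F=\frac{L(h\,\cdot)}{h^2},\quad U=\frac{(L+\varepsilon^{1/2}R)(h\,\cdot)}{h^2},\quad\theta=\frac T{h^2}.\tag{3.1}$$
Then $y_t=x_t-\tau m_t$ satisfies, with a new Brownian motion,
$$dy_t=a_t\,dt+\sqrt{2\theta}\,dW_t,\qquad a_t=-\nabla U(x_t)+\vartheta_tm_t,\qquad \tau\dot m_t=\nabla F(x_t)-m_t,\tag{3.2}$$
where
$$0\le\vartheta=1-(1+v/\varepsilon)^{-1/2}\le C\tau^2\|\nabla L\|_\infty^2 .\tag{3.3}$$

For the upper bound, assume the conditions of Theorem 2.3. Take $h=\sqrt T$ and $D=1/h$, and normalize $\min U=0$. Put $\kappa=(1+|\nabla U|^2)^{1/2}$. Let $\varphi\le C\tau^{-2d}$ be a smooth probability density supported in $\mathbb B(\tau^2)$, with $\varphi\ge c\tau^{-2d}$ on $\mathbb B(\tau^2/2)$. We study the smoothed stationary density $\rho(y)=E[\varphi(y-y_0)]$. The first proposition says that irreversibility enters only at order $\tau^2$, although $L$ need not have third derivatives.

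**Proposition 3.1.** *We have $\rho>0$ and $|\nabla\log\rho|\le C\Lambda\kappa$. There are a locally Lipschitz function $G$, a Lipschitz antisymmetric matrix field $S$ and a vector field $r$ such that*
$$|G-U|\le C\tau\kappa^2,\quad|\nabla G-\nabla U|\le C\tau\kappa,\quad|S|\le C\tau^2\Lambda,\quad|r|\le C\tau^2\Lambda\kappa,$$
*and $w=G+\log\rho$ satisfies*
$$\operatorname{div}\{\rho(\nabla w+\operatorname{div}S+r)\}=0.\tag{3.4}$$

The second says that this error accumulates at most in proportion to the volume.

**Proposition 3.2.** *The oscillation of $w$ on $\mathbb B(7D)$ is at most $C\tau^2\Lambda^2D^d$.*

For the lower bounds, we use a valley with walls $H$, a coordinate $s$ along its floor, and a floor height $\ell$ that rises slowly by a total of $\Gamma$.

**Definition 3.3.** A $(C_0,\iota)$-*valley* is a family, indexed by small $\tau$, of numbers $D,\Gamma\ge1$ and $0<J\le\tau^{-C_0}$, functions $H,\ell\in C^4(\mathbb R^d;[0,\infty))$, and a $C^4$ function $s$ near $\mathcal V=\{H\le2\}$, with the following properties.

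1. $H$ and $\ell$ have a common zero and are constant outside $\mathbb B(D)$. Their derivatives of orders 2 to 4 are bounded by $C_0$. On $\mathcal V$, the derivatives of $s$ of orders 1 to 4 are bounded by $C_0$, $|\nabla s|\ge1/2$, and $-C_0\le s\le J+C_0$.
2. On $\{H\ge1/8\}$ we have $|\nabla\ell|\le|\nabla H|/100$. At each point of this set with $|\nabla H|<1/C_0$, we have $H>2\Gamma$ and $\Delta H\le0$, and $\ell$ vanishes nearby.
3. On $\mathcal V$ we have $\ell=\lambda(s)$, where $0\le\lambda'\le\iota\tau^2$, $|\lambda''|\le C_0$, and $\lambda=\Gamma$ on $[J,\infty)$.
4. On $\mathcal V\cap\{s\le J\}$ we have $|\Delta s|\le\iota\tau^2$, $\langle\nabla s,\nabla H\rangle\le\iota\tau^2$ and
$$\big||\nabla s|-1\big|+|\nabla^2s|+|\nabla^2(H+\ell)\nabla s|\le b(s).$$
Here, $b:\mathbb R\to[0,C_0]$ is $C_0$-Lipschitz, and $\bar b(t)=\tau\int_t^{t+1/\tau}b$ tends to zero uniformly as $\tau\to0$.

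**Proposition 3.4.** *For every $C_0$, there are $\iota,c,M>0$, depending only on $(C_0,\alpha)$, with the following property. Given a $(C_0,\iota)$-valley, put $h=\iota/D$. For all small $\tau$, there is an $M$-smooth $L$, constant outside $\mathbb B(1)$, such that*
$$E[L(X(0))]-\min L\ge c\,\Gamma h^2\qquad\text{if }\theta\le c/\Lambda.\tag{3.5}$$
*If also $\Delta(H+\ell)\ge1/2$ on $\{H\le1\}$, then the same $L$ satisfies*
$$E[L(X(0))]-\min L\ge c\,h^2\min\{1,\theta\}\qquad\text{for all }\theta>0.\tag{3.6}$$
*These bounds hold for all $c_2>0$, with $R$ any positive multiple of $R_0$.*

Appendices A–C prove these propositions. Appendix D deduces Theorem 2.3, and constructs valleys with $\Gamma/D^2$ of order $\tau^{4/d}$ for Theorem 2.2 and of order $1$ for Theorem 2.4.

## 4 Future Works

We have determined the exponent of the error that remains after the learning rate, the sample size and the running time have been sent to their limits. We have not examined whether the orders $\eta^{1/4}$ and $n^{-1/2}$ of [17] are optimal. Theorems 2.2 and 2.3 differ by a factor $\log^3\varepsilon$. The factor $\varepsilon^{1/2}$ for small $\varepsilon$ comes from a scaling argument, and we do not claim that it is sharp. Finally, the proof of Theorem 2.4 needs $d\ge3$. We do not know whether the planar bound of Theorem 2.3 persists as $T\to0$.

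## Appendix A. Results on Time Reversal and the Conditional Drift

In Appendices A and B, $\theta=1$ and $1\le D\le1/\tau$. Both $F$ and $U$ are $1$-smooth, $\kappa$ is $1$-Lipschitz, and
$$|\nabla F|\le\min\{\kappa,D\},\qquad|m_t|\le D,\qquad|x_t-y_t|\le1,\qquad|a_t|\le C\kappa(y_t).$$
We extend the stationary solution to $t\in\mathbb R$, with filtration $(\mathcal F_t)$.

Given the state at an initial time, $a_t$ is a functional of the subsequent path of $y$, and it is $C$-Lipschitz in the supremum norm. Indeed, the solution of $\tau\dot m=\nabla F(y+\tau m)-m$ is $2$-Lipschitz in $y$. Then $v$ is $Ch$-Lipschitz, and $\vartheta m$ is $C\tau^2$-Lipschitz.

We write $E_y[\,\cdot\,]=E[\,\cdot\,\varphi(y-y_0)]/\rho(y)$, and $P_y$ for the corresponding probability.

**Lemma A.1.** *We have $\rho>0$. There is a constant $t_0\in(0,1]$ such that every random variable $N$ with $P(|N|>z\mid\mathcal F_{-t_0})\le Ce^{-cz^2}$ for all $z>0$ satisfies $E_y|N|\le C\Lambda\kappa(y)$. Moreover, $E_y\sup_{-t_0\le t\le0}\kappa(y_t)\le C\Lambda\kappa(y)$.*

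*Proof.* Start from any state with $y_0=y'$. Let $Q$ be the law on $[0,1]$ of $y'+t(y-y')+\xi_t$, where
$$d\xi_t=-\frac{\xi_t}{1+\delta-t}\,dt+\sqrt2\,dW_t,\qquad\xi_0=0,\qquad\delta=\frac{\tau^4}{16d}.$$
Since $E|\xi_t|^2\le2d(1+\delta-t)$, the event $A=\{|y_1-y|\le\tau^2/2\}$ has $Q(A)\ge1/2$. Girsanov's formula and $|a_t|\le C\kappa(y_t)$ give
$$\mathrm{KL}(Q\|P)\le C(|y-y'|^2+\kappa(y)^2+\Lambda).$$
The inequality $Q(A)\log(1/P(A))\le\mathrm{KL}(Q\|P)+\log2$ and stationarity now yield
$$\rho(y)\ge c\tau^{-2d}e^{-C_1(\kappa(y)^2+\Lambda)}E[e^{-C_1|y_0-y|^2}].\tag{A.1}$$

Put $W^*=\sup_{-t_0\le t\le0}|W_t-W_0|$. Gronwall's inequality, run backwards, gives
$$\sup_{-t_0\le t\le0}|y_t-y_0|\le C(\kappa(y_0)+W^*)\tag{A.2}$$
uniformly in $t_0\le1$. Hence
$$\varphi(y-y_0)\le C\tau^{-2d}e^{-C_1|y_{-t_0}-y|^2}e^{C_2(\kappa(y)^2+W^{*2})}.$$
Choose $t_0$ with $Ee^{2C_2W^{*2}}\le2$. Apply the Schwarz inequality conditionally on $\mathcal F_{-t_0}$ and divide by (A.1). Since $y_{-t_0}$ and $y_0$ have the same law, we obtain
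$$P_y(|N|>z)\le Ce^{C(\kappa(y)^2+\Lambda)-cz^2}.$$
This proves the bound on $E_y|N|$. Taking $N=W^*$ and using (A.2) proves the last claim. ∎

**Lemma A.2.** *We have $|\nabla\log\rho|\le C\Lambda\kappa$. For $0\le u\le t_0/2$,*
$$y_{-u}=y_0+\int_0^u\hat a_t\,dt+\sqrt2B_u,$$
*where $B$ is a Brownian motion independent of $y_0$, and $E_y|\hat a_u|\le C\Lambda\kappa(y)$.*

*Proof.* Regard $a_t$ as a functional of the path on $[-t_0,0]$. By Girsanov's theorem, $x_t$ has a density. By Rademacher's theorem, $\nabla F$ and $\nabla U$ are therefore almost surely differentiable at $x_t$ for almost every $t$. Linearizing the equations for $m$ and $v$ gives the derivative $a'_t[g]$ in each bounded deterministic direction $g$. It is adapted, linear in $g$, and bounded by $C\|g\|_\infty$.

Let $g$ be Lipschitz with $g(-t_0)=0$, and let $f$ be a bounded functional. Differentiating the Girsanov density of the shifted path gives
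$$\frac d{d\delta}Ef(y_\cdot+\delta g)\Big|_{\delta=0}=\frac1{\sqrt2}E\left[f(y_\cdot)\int_{-t_0}^0\langle\dot g-a_t'[g],dW_t\rangle\right].\tag{A.3}$$
Let $\chi(t)=\min\{1,2(t+t_0)/t_0\}$. Taking $g=\chi e_i$ and $f=\varphi(y-y_0)$, and applying Lemma A.1, we obtain the bound on $\nabla\log\rho$.

Next, let $\mathcal G_u=\sigma(y_{-t}:0\le t\le u)$ and $g_u=\chi1_{[-t_0,-u]}$. Define the vector $N_u$ by
$$N_u^i=\int_{-t_0}^0\langle\dot\chi e_i-a_t'[g_ue_i],dW_t\rangle .$$
Its integrand is bounded, so Lemma A.1 applies to it. For $u<u'\le t_0/2$, the direction $e_i\int_u^{u'}g_t\,dt$ vanishes on $[-u,0]$. Using it in (A.3) with $\mathcal G_u$-measurable $f$, we get
$$E[W_{-u}-W_{-u'}\mid\mathcal G_u]=\int_u^{u'}E[N_t\mid\mathcal G_u]\,dt .$$
Set $\hat a_u=-E[a_{-u}+\sqrt2N_u\mid\mathcal G_u]$. Then $y_{-u}-y_0-\int_0^u\hat a$ is a continuous $(\mathcal G_u)$-martingale with quadratic variation $2uI$, and Lévy's theorem gives $B$. The weight defining $E_y$ is $\mathcal G_0$-measurable. Hence $E_y|\hat a_u|\le E_y|a_{-u}|+\sqrt2E_y|N_u|\le C\Lambda\kappa(y)$. ∎

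*Proof of Proposition 3.1.* Itô's formula for $\varphi(y-y_t)$ gives $\Delta\rho=\operatorname{div}(\rho\bar a)$, where $\bar a(y)=E_y[a_0]$. We must show that $-\bar a=\nabla G+\operatorname{div}S+r$.

**Step 1.** *Replacing the past by a Brownian path.*

With $k(u)=\tau^{-1}e^{-u/\tau}$, we have $m_0=\int_0^\infty k(u)\nabla F(x_{-u})\,du$. Extend $B$ independently to all times, and put
$$F_B(y)=\int_0^\infty k(u)F(y+\sqrt2B_u)\,du .$$
For $u\le t_0/2$, we have $|m_{-u}|\le De^{-t_0/(2\tau)}+C\sup_{[-t_0,0]}\kappa(y_t)$. The two lemmas then give
$$E_y|x_{-u}-y-\sqrt2B_u|\le C(\tau+u)\Lambda\kappa(y).$$
The times $u>t_0/2$ contribute at most $2De^{-t_0/(2\tau)}$ to $|m_0-\nabla F_B(y)|$. Thus $E_y|m_0-\nabla F_B(y)|\le C\tau\Lambda\kappa(y)$, and
$$-\bar a(y)=E\nabla U(y+\tau\nabla F_B(y))+O(\tau^2\Lambda\kappa).\tag{A.4}$$

**Step 2.** *The first-order term is a gradient.*

Let $G_1(y)=EU(y+\tau\nabla F_B(y))$ and $\tilde F=EF_B$. The function $F_B$ is $1$-smooth, and $E|\nabla F_B|^2\le C\kappa^2$. By the chain rule, almost everywhere,
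$$E\nabla U(y+\tau\nabla F_B)=\nabla G_1-\tau\nabla^2\tilde F\,\nabla U+O(\tau^2\kappa).$$
We may replace $\nabla U$ by $\nabla F$ on the right. Indeed, they differ only where $|y|\ge2D$, and there
$$|\nabla^2\tilde F|\le\int_0^\infty k(u)P(\sqrt2|B_u|\ge D)\,du\le2d\tau .$$
Since $F=\tilde F-\tau\Delta\tilde F$, (A.4) becomes
$$-\bar a=\nabla\left(G_1-\tfrac\tau2|\nabla\tilde F|^2\right)+\tau^2V+O(\tau^2\Lambda\kappa),\qquad V=\nabla^2\tilde F\,\nabla\Delta\tilde F .\tag{A.5}$$

**Step 3.** *Decomposing $V$.*

Heat kernel bounds give $|\nabla^3\tilde F|\le C\tau^{-1/2}$, so $|V|\le C\tau^{-1/2}$. The formula $\nabla\Delta\tilde F=(\nabla\tilde F-\nabla F)/\tau$ shows that $V$ is $C/\tau$-Lipschitz. Moreover, $V$ is the divergence of the bounded matrix field $(\nabla^2\tilde F)^2-\frac12\operatorname{tr}[(\nabla^2\tilde F)^2]I$.

Therefore $|e^\Delta V|\le C$, and $Z=-\int_0^1e^{t\Delta}V\,dt$ satisfies
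$$|\nabla Z|\le C\int_0^1\min\{t^{-1},(\tau t)^{-1/2}\}\,dt\le C\Lambda,\qquad|\nabla^2Z|\le C/\tau .$$
Put $S_{ij}=\tau^2(\partial_jZ_i-\partial_iZ_j)$, with $(\operatorname{div}S)_i=\sum_j\partial_jS_{ij}$. Since $\Delta Z=V-e^\Delta V$, we have $\tau^2V=\tau^2\nabla\operatorname{div}Z+\operatorname{div}S+O(\tau^2)$. By (A.5), all the claims hold with
$$G=G_1-\tfrac\tau2|\nabla\tilde F|^2+\tau^2\operatorname{div}Z.\qquad∎$$

## Appendix B. Results on the Oscillation of the Stationary Density

*Proof of Proposition 3.2.* Since $\kappa^2\le1+2U$, we have
$$U/2-1\le G\le2U+1,\qquad|\nabla G|\le C\kappa.\tag{B.1}$$
Let $\omega=w/(K\tau^2\Lambda)$, where $K$ is a large constant chosen below. For $t\in\mathbb R$, let $\pi_t$ be the probability measure with density $Z_t^{-1}e^{-G-|\omega-t|}$.

**Step 1.** *Each $\pi_t$ is concentrated where the gradients are small.*

Test (3.4) against the bounded function of $w$ whose derivative is $e^{-w-|\omega-t|}$. The bounds of Proposition 3.1 justify the integration by parts, and we obtain
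$$\pi_t\big(\langle\nabla w,\nabla w+\operatorname{div}S+r\rangle\big)=0 .$$
By antisymmetry, $\operatorname{div}(e^{-G}S)$ is divergence-free. It is thus orthogonal to $e^{-|\omega-t|}\nabla w$, which is the gradient of a bounded function. So we may replace $\operatorname{div}S$ by $S\nabla G$. The Schwarz inequality gives
$$K^2\pi_t(|\nabla\omega|^2)\le C\pi_t(\kappa^2).$$
Another integration by parts gives $\pi_t(\langle\nabla U,\nabla G+\nabla|\omega-t|\rangle)=\pi_t(\Delta U)\le d$. Hence $\pi_t(|\nabla U|^2)\le d+C(\tau+K^{-1})\pi_t(\kappa^2)$. For large $K$, it follows that
$$\pi_t(\kappa^2+K^2|\nabla\omega|^2)\le C_1,\tag{B.2}$$
with $C_1$ independent of $K$.

**Step 2.** *Reduction to finitely many points.*

Let $\mathcal Q$ be the set of closed unit lattice cubes that meet $\{\kappa^2\le2C_1\}$. On these cubes, $\kappa\le C$. They lie in a ball $\mathcal B=\mathbb B(CD)\supset\mathbb B(7D)$, so there are at most $CD^d$ of them. In each $Q\in\mathcal Q$, choose $y_Q$ such that $\omega(y_Q)$ is a median of $\omega$ for Lebesgue measure on $Q$. Define
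$$\zeta(t)=\min_{Q\in\mathcal Q}\{G(y_Q)+|\omega(y_Q)-t|\}.$$
We claim that
$$\zeta(\omega(y))\le G(y)+C\Lambda,\qquad y\in\mathcal B.\tag{B.3}$$

Fix $t$. The cubes on which the conditional mean of the integrand in (B.2) is at most $2C_1$ carry at least half of the mass, and they belong to $\mathcal Q$. One of them, $Q$, has $\pi_t(Q)\ge cD^{-d}$.

Since $G$ varies by at most $C$ on $Q$, the function $f=e^{-|\omega-t|/2}$ satisfies $\int_Q|\nabla f|^2\le CK^{-2}\int_Qf^2$. Fix $K$ so large that Poincaré's inequality forces $f^2\ge\frac14\int_Qf^2$ on more than half of $Q$. This condition confines $\omega$ to an interval, so it also holds at $y_Q$. Thus
$$e^{-\zeta(t)}\ge c\int_Qe^{-G}f^2\ge cD^{-d}Z_t .$$
Near $\mathcal B$, the gradients of $G$ and $\omega$ are at most $\tau^{-C}$. Integrating over a small ball about $y$ gives $Z_{\omega(y)}\ge\tau^Ce^{-G(y)}$. This proves (B.3).

**Step 3.** *Packing the local minima.*

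The function $\zeta$ is piecewise linear with slopes $\pm1$. Let $t_1<\dots<t_n$ be its local minimizers, so that $n\le CD^d$. For each $i$, one of the points $y_Q$, which we call $z_i$, has $\omega(z_i)=t_i$ and $G(z_i)=\zeta(t_i)$. Since $|G|\le CD^2$ on $\mathcal B$, (B.3) puts $\omega(\mathcal B)$ within $C(D^2+\Lambda)$ of $[t_1,t_n]$.

Order the minima by increasing height, breaking ties arbitrarily. For each minimum $t_i$ but the first, let $p_i$ be the least height above $\zeta(t_i)$ that the graph must reach on the way to an earlier minimum. As the level rises, each local maximum merges two components of the sublevel set. This pairs the maxima bijectively with these minima, with height differences $p_i$. Since $t_n-t_1$ is the total variation of $\zeta$ on $[t_1,t_n]$,
$$t_n-t_1=2\sum_ip_i+\zeta(t_1)+\zeta(t_n)-2\min\zeta\le2\sum_ip_i+CD^2 .$$

Suppose that $t_j$ is earlier than $t_i$. On the segment from $z_i$ to $z_j$, we have $G\le G(z_i)+C(1+|z_i-z_j|^2)$, because $\kappa(z_i)\le C$. On this segment, $\omega$ takes every value between $t_i$ and $t_j$. By (B.3),
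$$p_i\le C(\Lambda+|z_i-z_j|^2).$$
So for $p\ge2C\Lambda$, the points $z_i$ with $p_i>p$ are $c\sqrt p$-separated, and there are none unless $p\le CD^2$. As $d\ge2$,
$$\sum_ip_i\le C\Lambda D^d+C\int_1^{CD^2}(D/\sqrt p)^d\,dp\le C\Lambda D^d .$$
Hence $\omega$ has oscillation at most $C\Lambda D^d$ on $\mathcal B$. ∎

## Appendix C. Results on Ratchets Driven by Momentum

In this appendix, constants may also depend on $C_0$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1/2]$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le3$. Let
$$\phi(t)=2+\sin t+\tfrac12\sin2t\in[0,4].$$
Direct integration shows that $\phi'\phi''^2$ has mean $3/4$ over a period. Given a valley, define
$$G=H+\ell+p\,\phi(s)\chi(H/2).$$
We choose the constant $0<p\le1/320$ so small that the Laplacian of the last term is at most $1/8$ in absolute value, and
$$|\nabla G-\nabla H|\le|\nabla H|/50\quad\text{on }\{H\ge1/8\}.\tag{C.1}$$
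The loss is $L=h^2F(\cdot/h)$, where $F$ is the Moreau envelope
$$F(x)=\min_{y}\{G(y)+|x-y|^2/(2\tau)\}.$$
For small $\tau$, the map $y\mapsto y+\tau\nabla G(y)$ is a diffeomorphism. At the image of $y$, we have
$$F=G(y)+\tfrac\tau2|\nabla G(y)|^2,\quad\nabla F=\nabla G(y),\quad\nabla^2F=\nabla^2G(y)(I+\tau\nabla^2G(y))^{-1}.\tag{C.2}$$
Thus $F$ has bounded second and third derivatives, and $\min F=\min G\le4p$. The loss is $C$-smooth and constant outside $\mathbb B(\iota)$, so $\vartheta\le C\iota\tau^2$ for $\iota\le1$. The clipping is inactive when $|y|\le D$.

Let $\mathcal A$ be the generator of the rescaled process, and write
$$g=\nabla G(y),\quad A=\nabla^2G(y),\quad z=m-g,\quad\nu=A\nabla s(y),\quad\mathcal H=H(y)+\tfrac\tau4|m|^2 .$$
For large constants $K$ and $C_1$, we introduce a corrected coordinate $u$ and a comparison potential $\Phi$:
$$u=s(y)-\tau^2\langle\nu,z\rangle-K\tau^3|z|^2,$$
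$$\Phi(t)=p\phi(t)-\lambda(t)+\tau^2\int_0^tq,\qquad q=p^3(\tfrac34-\phi'\phi''^2)+C_1(b-\bar b).$$
Note that $\tau^2\int_0^tq=O(\tau)$ uniformly in $t$. So $\Phi$ falls along the valley, while the loss rises.

**Lemma C.1.** *We can choose $K,C_1,\iota$ such that, for small $\tau$ and $\theta\le1/\Lambda$,*
$$\mathcal Au+|\nabla_yu|^2\Phi'(u)\ge\tfrac12p^3\tau^2\quad\text{on }\{\mathcal H\le1,\ s\le J\}.$$

*Proof.* On this set, $|g|\le C$ and $|z|\le C\tau^{-1/2}$. Let $\mathsf e$ denote any quantity bounded by
$$C(|z|+|z|^2+\iota)+o(1)(1+|z|^2),$$
where $C$ is independent of $K$ and $\iota$, and $o(1)$ refers to $\tau\to0$. Since $x=y+\tau g+\tau z$, Taylor's formula and (C.2) give
$$\nabla F(x)=g+\tau Az+\tau^2\mathsf e,\qquad a=-g-\tau Az+\tau^2\mathsf e .$$
Itô's formula gives $\mathcal Az=(\nabla F(x)-m)/\tau-Aa-\theta\nabla\Delta G$. Therefore
$$\mathcal Az=-z/\tau+Ag+\mathsf e,\qquad\mathcal A|z|^2=-2|z|^2/\tau+O(1+|z|^2).$$
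In $\mathcal Au$, the two terms $\mp\tau\langle\nu,z\rangle$ cancel. Using $|\Delta s|,\lambda'\le\iota\tau^2$ and $\nabla_yz=-A$, we obtain
$$
\begin{aligned}
\mathcal Au&=-\langle\nabla s,g\rangle+\tau^2\{-\langle\nu,Ag\rangle+2K|z|^2+\mathsf e\},\\
|\nabla_yu|^2&=|\nabla s|^2+\tau^2\{2|\nu|^2+\mathsf e\},\\
\Phi'(u)&=p\phi'(s)+\tau^2\{q(s)+\mathsf e\}.
\end{aligned}
$$
Conditions 3 and 4 give $\langle\nabla s,g\rangle\le p\phi'|\nabla s|^2+C\iota\tau^2$ and $\nu=p\phi''\nabla s+O(b)$. By the symmetry of $A$,
$$\langle\nu,Ag\rangle=p^2\phi''^2\langle\nabla s,g\rangle+O(b)\le p^3\phi'\phi''^2+Cb+o(1).$$
Also, $2p\phi'|\nu|^2=2p^3\phi'\phi''^2+O(b)$. Combining these estimates,
$$
\begin{aligned}
\tau^{-2}\{\mathcal Au+|\nabla_yu|^2\Phi'(u)\}&\ge|\nabla s|^2q+p^3\phi'\phi''^2-Cb+2K|z|^2-|\mathsf e|\\
&\ge\tfrac34p^3+(C_1/4-C)b+2K|z|^2-|\mathsf e| .
\end{aligned}
$$
It remains to take $C_1$ and $K$ large, $\iota$ small, and then $\tau$ small. ∎

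The next lemma controls crossings of the walls. Put
$$\Psi_0=\exp\left\{\theta^{-1}\left(\tfrac14\mathcal H-\tfrac3{32}-\ell(y)\right)\right\}.$$

**Lemma C.2.** *For small $\tau$ and $\theta$, we have $\mathcal A\Psi_0\le C\theta^{-1}\Psi_0$ everywhere, $\mathcal A\Psi_0\le0$ on $\{\mathcal H\ge1/4\}$, and $\mathcal A\Psi_0\le-c\Psi_0$ on $\{\mathcal H\ge1/4,\ H\le2\Gamma\}$.*

*Proof.* With $n=\nabla(H-4\ell)$,
$$\frac{4\theta\mathcal A\Psi_0}{\Psi_0}=\langle n,a\rangle+\tfrac14|n|^2+\theta\Delta(H-4\ell)+\tfrac12\langle m,\nabla F(x)-m\rangle .$$
We have $\nabla F(x)=g+O(\tau(|g|+|m|))$, and the same holds for $-a$ wherever $n\ne0$. Moreover, $\frac12\langle m,g-m\rangle\le\frac14(|g|^2-|m|^2)$.

On $\{H\ge1/8\}$, condition 2 and (C.1) thus bound the right side by
$$-\tfrac15(|\nabla H|^2+|m|^2)+\theta\Delta(H-4\ell).$$
By condition 2, this is nonpositive, and it is at most $-c$ if $H\le2\Gamma$. On $\{H<1/8\}$, the right side is at most $C-|m|^2/5$. There, $\mathcal H\ge1/4$ implies $|m|^2\ge1/(2\tau)$. ∎

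*Proof of Proposition 3.4.*

**Step 1.** *The process avoids the low part of the valley.*

Let $f(t)=\int_t^{J+C_0+1}e^{\Phi/\theta}$ and $\Psi=\Psi_0+\chi(\mathcal H)f(u)$. On $\{\mathcal H\le1\}$, we have $|\Phi(u)+\ell|\le5p\le1/64$. Since $\lambda$ is nondecreasing, we also have there
$$|f(u)|+|f'(u)|+\theta|f''(u)|\le\tau^{-C}e^{(1/64-\ell)/\theta}.$$
Let $\mathcal T=\{\mathcal H\le1,\ s>J\}$ be the top end of the valley. On $\{\mathcal H\le1\}\setminus\mathcal T$, Lemma C.1 gives
$$\mathcal A[f(u)]=-e^{\Phi(u)/\theta}\{\mathcal Au+|\nabla_yu|^2\Phi'(u)\}\le-c\tau^2e^{(-1/64-\ell)/\theta}.$$

Let $\theta\le c/\Lambda$ with $c$ small. On $\{\mathcal H\le1/4\}\setminus\mathcal T$, this negative term dominates $\mathcal A\Psi_0\le C\theta^{-1}e^{(-1/32-\ell)/\theta}$.

The terms containing derivatives of $\chi$ are supported in $\{1/2\le\mathcal H\le1\}$ and are at most $\tau^{-C}e^{(1/64-\ell)/\theta}$. They are dominated there by $\mathcal A\Psi_0\le-ce^{(1/32-\ell)/\theta}$.

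Consequently, $\mathcal A\Psi\le0$ outside $\mathcal T$, and
$$\mathcal A\Psi\le-c\tau^2e^{-(1/32+\Gamma/2)/\theta}\quad\text{on }\{G(y)\le\Gamma/2\}.$$
On $\mathcal T$ we have $\ell=\Gamma$, so $\mathcal A\Psi\le\tau^{-C}\theta^{-1}e^{(1/4-\Gamma)/\theta}$. Stationarity gives $E[\mathcal A\Psi]=0$. Since $\Gamma\ge1$, we conclude that
$$P(G(y_0)\le\Gamma/2)\le\tau^{-C}\theta^{-1}e^{-7/(32\theta)}\le1/2 .\tag{C.3}$$

**Step 2.** *Proof of (3.5).*

Let $\mathcal E_F=EF(x_0)-\min F$. Stationarity of $|m|^2$ gives $E|m_0|^2=E\langle m_0,\nabla F(x_0)\rangle$. Hence
$$E|m_0|^2\le E|\nabla F(x_0)|^2\le C\mathcal E_F.\tag{C.4}$$
The function $(G-\min G)^{1/2}$ is $C$-Lipschitz. Comparing $y_0$ with the minimizer in the definition of $F(x_0)$, we get
$$G(y_0)-\min G\le C(F(x_0)-\min F)+C\tau^2|m_0|^2 .$$
Now (C.3), (C.4) and $\min G\le4p$ give $\mathcal E_F\ge c\Gamma$.

**Step 3.** *Proof of (3.6).*

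Under the additional assumption, (C.2) gives $\Delta F\ge1/4$ on $\{F\le1\}$. Thus $\Delta F\ge1/4-C(F-\min F)$ everywhere. The clipping is inactive on the support of $\nabla F$. So Itô's formula and (C.4) yield
$$\theta(\tfrac14-C\mathcal E_F)\le\theta E\Delta F(x_0)=E\langle(1-\vartheta_0)m_0,\nabla F(x_0)\rangle\le C\mathcal E_F .$$
Therefore $\mathcal E_F\ge c\min\{1,\theta\}$. ∎

## Appendix D. Proofs of Results in Main Section

### D.1 Proof of Theorem 2.3

We return to the notation of Appendices A and B. Let $\Upsilon$ be the oscillation of $w$ on $\mathbb B(7D)$. On the unit ball about a minimizer of $U$ in $\mathbb B(D)$, we have $G\le2$, and $\rho\le C$ at some point. By (B.1), $\rho\le Ce^{\Upsilon-U/2}$ on $\mathbb B(7D)$. Jensen's inequality gives
$$\int_{\mathbb B(7D)}U\rho\le2\log(1+CD^de^\Upsilon)\le C(\Lambda+\Upsilon).$$
The density $\rho$ is that of a random point within distance $2$ of $x_0$, and $\sqrt U$ is $1$-Lipschitz. Hence $E[U(x_0);|x_0|\le5D]\le C(\Lambda+\Upsilon)$.

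Itô's formula for $\frac12(|x|-4D)_+^2$ and $|m|\le D$ give $E[(|x_0|-4D)_+(|x_0|-3D)]\le d$. For $|x|>5D$ we have $U(x)\le C(|x|-4D)^2$, so this region contributes at most $C$. By Proposition 3.2,
$$\mathcal E=T\,EU(x_0)\le CT(\Lambda+\tau^2\Lambda^2T^{-d/2}).\qquad∎$$

### D.2 Common preparations for the lower bounds

For a fixed $R$, the pairs $(L,\varepsilon)$ and $(\gamma L,\gamma^2\varepsilon)$ generate the same process $X$ for every $\gamma>0$. Given $\varepsilon$, we apply Proposition 3.4 at $\varepsilon'=\max\{M^2\varepsilon,\varepsilon_1\}$, where $\varepsilon_1$ is a large constant. We then multiply the loss by $(\varepsilon/\varepsilon')^{1/2}$. The result is $1$-smooth, and the lower bound is multiplied by at least $c\min\{1,\varepsilon^{1/2}\}$. It therefore suffices to construct valleys for small $\tau$.

Fix the following smooth functions.

- $\lambda^0$ is nondecreasing, equals $0$ on $(-\infty,-1/2]$ and $1$ on $[1/2,\infty)$, and has derivative at most $2$.
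- $\operatorname{cap}$ vanishes on $(-\infty,0]$. Its second derivative is nondecreasing and equals $2$ on $[1,\infty)$.
- $\psi(t)=t$ on $[0,1]$, $\psi'>0$ on $[0,2)$, $\psi$ is constant on $[2,\infty)$, and $\psi''/\psi'\to-\infty$ as $t\uparrow2$.

Both valleys have the form
$$H=H_*\psi(\hat H/H_*),\qquad\ell=\Gamma\hat\ell\,\chi(\hat H/H_*),\qquad H_*\ge4\Gamma.\tag{D.1}$$
Here, $0\le\hat\ell\le1$, $\hat H$ has bounded Hessian, and $|\nabla\hat H|^2\ge c\hat H$ where $\hat H\ge1/8$. When $\hat H/H_*$ is close to $2$ or exceeds it, we have
$$\Delta H=\psi'\Delta\hat H+\psi''|\nabla\hat H|^2/H_*\le0 .$$
Elsewhere on $\{H\ge1/8\}$, we have $|\nabla H|\ge c$. This verifies the second half of condition 2.

### D.3 Proof of Theorem 2.2

We fold a long tube into a ball. Conformal coordinates in the turns make $s$ harmonic, so that one loss works at every temperature.

**Step 1.** *One turn.*

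For a large absolute constant $a$, let
$$\gamma(\zeta)=\int_0^\zeta\big(-\tanh(t/a)+i\operatorname{sech}(t/a)\big)\,dt,\qquad|\operatorname{Im}\zeta|<60 .$$
On the real line, this is a unit-speed hairpin whose two asymptotes are parallel and $\pi a$ apart. For large $a$, the map is injective on the strip and $|\gamma'|=1+O(1/a)$. For $x=(\gamma(\zeta),x'')\in\mathbb C\times\mathbb R^{d-2}$, put
$$s=\operatorname{Re}\zeta,\qquad\varrho=(\operatorname{Im}\zeta)^2+|x''|^2 .$$
On $\{\varrho<3000\}$, conformality gives
$$\Delta s=0,\qquad\langle\nabla s,\nabla\varrho\rangle=0,\qquad\Delta\varrho\ge\tfrac32,\qquad|\nabla\varrho|^2\ge3\varrho.\tag{D.2}$$
Along each leg, $s$ tends to a unit-speed affine coordinate, and $\varrho$ tends to the squared distance from the asymptote. The convergence is exponential, with all derivatives.

**Step 2.** *Joining the turns.*

Let $J=2/(\iota\tau^2)$ and $n=\lceil J^{1/d}\rceil$. Take the lines parallel to $e_1$ through the grid $\pi a\{1,\dots,n\}^{d-1}$, ordered along a Hamiltonian path of the grid. Join consecutive lines by congruent hairpins, with tips alternately at $x_1=n$ and $x_1=-n$. Use each hairpin on its own side of $x_1=0$. Hairpins on one side correspond to vertex-disjoint grid edges, so their tubes are disjoint.

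Set $s=0$ at the first tip, and add constants to the other coordinates $s$ so that their affine limits agree on each shared line. Interpolate $s$ and $\varrho$ with a fixed cutoff in $|x_1|\le1$. Then (D.2) holds up to errors $O(e^{-cn})$. The tube lies in $\mathbb B(D)$ with $D=Cn$. The set $\Sigma$ of values of $s$ at the tips has gaps at least $2n$, and its largest element is at least $2n(n^{d-1}-2)\ge J$.

**Step 3.** *Verification.*

Use (D.1) with
$$\hat H=\varrho+\operatorname{cap}(-s)+\operatorname{cap}(s-J),\quad\hat\ell=\lambda^0(s/J-1/2),\quad\Gamma=1,\quad H_*=1000,$$
and extend $H$ and $\ell$ by constants outside the tube. Conditions 1 and 3 hold by construction. Condition 2 follows from $|\nabla\ell|\le0.003|\nabla H|+C\tau^2$ on the support of $\ell$.

Condition 4 holds with $b(t)=Ce^{-c\operatorname{dist}(t,\Sigma)}+C\tau^2$. Indeed, the initial cap contributes a nonpositive term to $\langle\nabla s,\nabla H\rangle$, and $\bar b\le C(\tau+1/n)$. For small $\tau$, the constant $C_0$ does not depend on $\iota$.

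Finally, $\Delta(H+\ell)\ge1/2$ on $\{H\le1\}$. Since $h^2\ge c\tau^{4/d}$, (3.5) and (3.6) give an error of at least $c\tau^{4/d}/\Lambda$ for every $\theta>0$. ∎

### D.4 Proof of Theorem 2.4

**Step 1.** *A trough containing small copies of itself.*

Write $x=(x_1,x')$, $H^0(x)=|x'|^2$ and $\ell^0(x)=\lambda^0(x_1)$. Since $d\ge3$, we can fix $r<1/4$ and $N$ disjoint closed balls $B_i=z_i+\mathbb B(r)$ in the open unit ball with
$$Nr^2\ge2.\tag{D.3}$$
Put $\sigma_i(x)=(x-z_i)/r$ and $t_i=(2i-N-1)/(2N)$. The affine maps
$$A_i(x)=\big(t_i+\sigma_i(x)_1/(8N),\ (x-z_i)'\big)$$
send the balls to disjoint ellipsoids centered on the axis. This embedding of $\bigcup B_i$ is isotopic to the inclusion within the open unit ball: shrink the balls, move them one at a time, and expand them again.

An isotopy of a compact submanifold extends to a compactly supported ambient isotopy [6, Chapter 8]; see also [13]. Hence there is a diffeomorphism $\Xi$, equal to the identity outside a compact subset of the open unit ball, with $\Xi=A_i$ on $B_i$.

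Let $\tilde\ell$ equal $N^{-1}\sum_i\lambda^0(8N(x_1-t_i))$ for $|x'|\le1/4$ and $\ell^0$ for $|x'|\ge1/2$, with a smooth cutoff in $x'$ between them. Set $H^1=H^0\circ\Xi$ and $\ell^1=\tilde\ell\circ\Xi$. These agree with $H^0$ and $\ell^0$ near and outside the unit sphere. Moreover, $|\nabla H^1|^2\ge cH^1$, and $\nabla\ell^1=0$ on $\{H^1\le c\}\setminus\bigcup B_i$. On $B_i$, the formulas
$$H^{k+1}=r^2H^k\circ\sigma_i,\qquad\ell^{k+1}=(i-1+\ell^k\circ\sigma_i)/N\tag{D.4}$$
hold for $k=0$.

**Step 2.** *Iteration.*

Define $(H^{k+1},\ell^{k+1})$ by (D.4) on the balls and by $(H^1,\ell^1)$ elsewhere. Near each point, $(H^k,\ell^k)$ is a copy of one of two models, with lengths multiplied by $r^j$, $H$ by $r^{2j}$, and increments of $\ell$ by $N^{-j}$. The model is $(H^1,\ell^1)$ outside the balls if $j<k$, and $(H^0,\ell^0)$ if $j=k$. This description is valid on a neighborhood of radius $cr^j$.

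By (D.3), uniformly in $k$ and for $2\le i\le4$,
$$
\begin{gathered}
|\nabla H^k|^2\ge cH^k,\qquad|\nabla^iH^k|+|\nabla^i\ell^k|\le Cr^{-k(i-2)},\\
|\nabla\ell^k|\le C|\nabla H^k|+C2^{-k}r^k.
\end{gathered}\tag{D.5}
$$
The zero set of $H^k$ is a smooth curve, equal to the axis outside the unit ball. Its length inside the ball is at most $C(Nr)^k$. After magnification by $r^{-k}$, it has a tubular neighborhood of fixed radius whose coordinates have uniformly bounded derivatives.

On $\{H^k\le cr^{2k}\}$, the function $\ell^k$ depends only on the nearest point of the curve. It is nondecreasing from $0$ to $1$ along the curve, and it varies only in the balls of generation $k$.

**Step 3.** *Verification.*

Take $k=\lceil6\log_2(1/\tau)\rceil$ and $a=\tau^3r^k$. Use (D.1) with
$$\hat H(y)=a^{-2}H^k(ay)+\operatorname{cap}(|y_1|-1/a),\quad\hat\ell(y)=\ell^k(ay),\quad H_*=a^{-2},\quad\Gamma=c_*a^{-2}.$$
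Let $s$ be the signed arclength of the nearest point on the magnified curve, measured from $(-1/a,0)$. Let $J$ be its value at $(1/a,0)$, and let $D=4/a$. Both $J$ and $D$ are at most $\tau^{-C}$.

Condition 1 follows from (D.5). The same estimates give $|\nabla\ell|\le Cc_*(|\nabla H|+\tau^3)$ on the support of $\ell$. This proves condition 2 for a small constant $c_*$. On $\mathcal V$, we have $\ell=\lambda(s)$ with $\lambda'+|\lambda''|\le C\tau^3$, which is condition 3.

On $\mathcal V$, we also have $\big||\nabla s|-1\big|+|\nabla^2s|\le C\tau^3$. For $0\le s\le J$, the third derivatives of $H$ are $O(\tau^3)$, and both $\nabla^2H\nabla s$ and $\langle\nabla s,\nabla H\rangle$ vanish on the curve. Integrating along normal segments shows that the former, and then the latter, is $O(\tau^3)$. For $s<0$, we have $\langle\nabla s,\nabla H\rangle\le0$. Thus condition 4 holds with $b(t)=C\tau^3+Ce^{-|t|}$.

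Now $\Gamma h^2=c_*\iota^2/16$ does not depend on $\tau$. By (3.5), the error is at least a constant whenever $T\le ch^2/\Lambda$. Since $h\ge\tau^C$, this holds for all $\beta\ge(2+\varepsilon)^C$. ∎

## References

[1] W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241, 2024.

[2] M. D. Cattaneo, B. Shigida. How memory in optimization algorithms implicitly modifies the loss. arXiv:2502.02132, 2025.

[3] D. Cohen-Steiner, H. Edelsbrunner, J. Harer, Y. Mileyko. Lipschitz functions have $L_p$-stable persistence. *Found. Comput. Math.* 10, 2010.

[4] H. Föllmer. Time reversal on Wiener space. *Lecture Notes in Math.* 1158, 1986.

[5] E. Ghadimi, H. R. Feyzmahdavian, M. Johansson. Global convergence of the heavy-ball method for convex optimization. *European Control Conference*, 2015.

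[6] M. W. Hirsch. *Differential Topology*. Springer, 1976.

[7] S. Kim, Q. Song, F. Liang. Stochastic gradient Langevin dynamics algorithms with adaptive drifts. arXiv:2009.09535, 2020.

[8] D. P. Kingma, J. Ba. Adam: a method for stochastic optimization. *ICLR*, 2015.

[9] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* 93, 1965.

[10] M. M. Millonas, M. I. Dykman. Transport and current reversal in stochastically driven ratchets. *Phys. Lett. A* 185, 1994.

[11] E. Naldi, M. Rando, L. Rosasco, S. Villa. Langevin for nonconvex optimization: exact, inexact and zeroth-order. arXiv:2607.22353, 2026.

[12] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.* 65, 1993.

[13] R. S. Palais. Extending diffeomorphisms. *Proc. Amer. Math. Soc.* 11, 1960.

[14] M. Raginsky, A. Rakhlin, M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*, 2017.

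[15] P. Reimann. Brownian motors: noisy transport far from equilibrium. *Phys. Rep.* 361, 2002.

[16] T. Rensmeyer, O. Niggemann. On the convergence of locally adaptive and scalable diffusion-based sampling methods for deep Bayesian neural network posteriors. arXiv:2403.08609, 2024.

[17] K. Suzuki. Adam-like algorithm with smooth clipping attains global minima: analysis based on ergodicity of functional SDEs. arXiv:2312.02182, 2023.

[18] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.
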